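# Distributed Stochastic Optimization under Lower Boundedness Alone: Optimal Round Complexity and a $\sqrt n$ Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known round complexities of nonconvex federated methods grow with a curvature or dissimilarity constant, however much local work is allowed. We determine the round complexity when no such constant is available. The $n$ local functions are only continuously differentiable and bounded from below, and the stochastic gradients only have locally bounded variance. The goal is a set of local models with root-mean-square consensus error at most $\delta$ and average gradient of norm at most $\epsilon$. Let $K=(\Delta_f+\sigma_f^*)/(\delta\epsilon)$, where $\Delta_f$ is the initial optimality gap and $\sigma_f^*=f^*-\frac1n\sum_i f_i^*$ measures data heterogeneity. We prove that the minimax number of communication rounds is $\Theta(K^2/\sqrt n+K^{3/2})$. Adding agents therefore reduces the number of rounds, even with exact gradients and unrelated data. The upper bound is attained by a momentum variant of SCAFFOLD that never averages the models. The lower bound holds for all randomized algorithms, with any number of local queries and messages of any size.

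## I. Introduction

Suppose that $n$ agents, connected through a server, wish to solve

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where agent $i$ can sample stochastic gradients $g_i$ of the possibly nonconvex function $f_i$. Write $f_i^*=\inf f_i$, $f^*=\inf f$ and $\Delta_f=f(x_0)-f^*$, where $x_0$ is the initial point.

Huang, Li and Pu [1] analyzed FedAvg [2] and SCAFFOLD [3] for $L$-smooth $f_i$ under the ABC condition [4],

$$\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le C\,[f_i(x)-f_i^*]+D.\tag{2}$$

They dispensed with bounded gradient dissimilarity and measured heterogeneity by

$$\sigma_f^*:=f^*-\frac1n\sum_{i=1}^n f_i^*.\tag{3}$$

Their work raises two questions. The first is whether $\sigma_f^*$ is an intrinsic cost of distributed optimization. Its definition involves no derivatives, but in [1] it acts only through the constants $L$ and $C$, and the local phases must be short compared with $1/L$. The second is whether any complexity bound holds when the variance may grow arbitrarily, as in [5]. This is left unresolved in [1].

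We answer both questions for communication complexity. As in [6], [7], each agent returns its own model $y_i$. We call $\mathbf y=(y_1,\dots,y_n)$ *$(\delta,\epsilon)$-stationary* if

$$\mathcal C(\mathbf y):=\frac1n\sum_{i=1}^n\|y_i-\bar y\|^2\le\delta^2,\qquad \mathcal G(\mathbf y):=\Big\|\frac1n\sum_{i=1}^n\nabla f_i(y_i)\Big\|^2\le\epsilon^2,\tag{4}$$

where $\bar y$ is the mean of the $y_i$. Throughout, $F>0$ is an upper bound on $\Delta_f+\sigma_f^*$, and $K:=F/(\delta\epsilon)$.

### A. Main Contribution

For $n\ge2$ and $K$ above an absolute constant, we show that the minimax number of rounds needed to achieve (4) is

$$\Theta\Big(\frac{K^2}{\sqrt n}+K^{3/2}\Big).\tag{5}$$

The result has three parts.

First, we introduce *damped SCAFFOLD*, which uses plain local stochastic gradient steps and sends one vector per agent per round. Under the assumptions of [1], it attains (5). The constants $L$, $C$ and $D$ affect only the number of local steps. When $n\le K$ and $L\delta^2\ge F$, the method also keeps the linear speedup in sample complexity (Theorem 1 and Corollary 1).

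Second, the same number of rounds suffices for all lower bounded $C^1$ functions and all unbiased oracles with locally bounded variance (Theorem 2). No Lipschitz, weak convexity, growth or dissimilarity condition is needed.

Third, no randomized algorithm improves on (5), even with exact gradients (Theorem 3). The lower bound holds for every division of $F$ between $\Delta_f>0$ and $\sigma_f^*$. In particular, $\sigma_f^*$ forces the full cost (5) even when the initial point is arbitrarily close to optimal in value.

### B. Related Works

The measure (3) was used for strongly convex problems in [9]. The analysis of [1] was recently extended to partial participation in [8]. Variance that grows with distance is studied in [18].

For smooth nonconvex problems, $O(L\Delta_f/\epsilon^2)$ rounds suffice [10]. This order is necessary for span or zero-respecting methods when a common model is required [11], or when the consensus tolerance is of order $\epsilon/L$ [6]. Local steps are known to save rounds under Hessian similarity [11], [12] or convexity [13], [14]. Their limits in convex problems under interpolation are studied in [15]. Generalized smoothness [16] and weak convexity [17] replace $L$ by other constants. To our knowledge, neither the rate (5) nor its decrease with $n$ in the noiseless setting was known.

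**Table I.** Rounds for nonconvex problems when enough local work is allowed.

| Work | Functions | Oracle | Consensus | Rounds |
|---|---|---|---|---|
| FedAvg [1], [8] | $L$-smooth | ABC | exact | $O(\epsilon^{-3})$, grows with $L$ |
| SCAFFOLD [1] | $L$-smooth | ABC | exact | $O(\epsilon^{-2})$, grows with $L$ |
| Momentum [10] | $L$-smooth | bounded variance | exact | $O(L\Delta_f/\epsilon^2)$ |
| Penalty method (Lemma 1) | $C^1$ | global local minimization | $\delta$ | $O(K^2)$ |
| **Theorem 2** | $C^1$ | locally bounded variance | $\delta$ | $O(K^2/\sqrt n+K^{3/2})$ |
| **Theorem 3** | smooth | exact | $\delta$ | $\Omega(K^2/\sqrt n+K^{3/2})$ |

Several of our tools come from earlier work. Control variates come from [3], momentum inside local steps appears in [10], and storage functions for momentum methods appear in [21]. Averaging the gradients of an accelerated method over a window is used in [22], [23]. The exponent $3/2$ occurs in [23] for Goldstein-type stationarity of smooth functions. Independent sampling by many agents is a known form of the Shapley–Folkman effect [24].

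The lower bound uses the nonconvex chains and radial compression of [25], the odd–even splitting of [26], and the dead zones and random rotations of [27]. Slowing a nonconvex chain by a path is done in [6]. Here the path is placed inside the objective.

## II. Relaxed Conditions

**Assumption 1.** Each $f_i$ is continuously differentiable and $f_i^*>-\infty$.

Let $g_{i,t}^\ell$ be the stochastic gradient drawn by agent $i$ at the point $x_{i,t}^\ell$, in local step $\ell$ of round $t$. Let $\mathcal F_t^\ell$ contain the history of all agents before that step.

**Assumption 2.** There are functions $\nu_i$, bounded on bounded sets, such that almost surely

$$\mathbb E[g_{i,t}^\ell\mid\mathcal F_t^\ell]=\nabla f_i(x_{i,t}^\ell),\qquad \mathbb E\big[\|g_{i,t}^\ell-\nabla f_i(x_{i,t}^\ell)\|^2\mid\mathcal F_t^\ell\big]\le\nu_i(x_{i,t}^\ell).$$

*Remark 1.* Assumption 2 is the second-moment form of the condition in [5]. The algorithm need not know $\nu_i$, and the noise may be correlated across agents.

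The smoothness and variance conditions of [1] are used only to count local steps.

**Assumption 3.** Each $\nabla f_i$ is $L$-Lipschitz, and $\nu_i=C(f_i-f_i^*)+D$.

## III. Measuring Stationarity and Data Heterogeneity

The two gaps in $F$ add up to the initial average excess loss:

$$\Delta_f+\sigma_f^*=\frac1n\sum_{i=1}^n\big[f_i(x_0)-f_i^*\big].$$

For nonnegative losses one can take $F=f(x_0)$.

Condition (4) is the approximate KKT condition for minimizing $\frac1n\sum_i f_i(y_i)$ subject to $y_1=\dots=y_n$. The criterion in [7] is $\mathcal C+\mathcal G$, and the one in [6] is a weighted version. Condition (4) also says that $\bar y$ is an $\epsilon$-stationary point of $x\mapsto\frac1n\sum_i f_i(x+e_i)$, for offsets $e_i$ with mean zero and root-mean-square size at most $\delta$.

Under Assumption 3, (4) implies $\|\nabla f(\bar y)\|\le\epsilon+L\delta$. Without a bound on $L$, a positive tolerance $\delta$ is unavoidable (Remark 2).

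### A. A Baseline

The quadratic penalty underlying [19], [20] gives a first bound in terms of $K$. The argument is standard, and we record it for comparison.

**Lemma 1.** *Under Assumption 1, agents that can solve local problems to global optimality achieve (4) within $\lceil4K^2\rceil$ rounds.*

*Proof.* Starting from $x=y_i=x_0$, minimize
$$\frac1n\sum_i\Big[f_i(y_i)-f_i^*+\frac1{2\lambda}\|y_i-x\|^2\Big]$$
alternately over $\mathbf y$ and $x$. Its value stays in $[0,F]$, so $\mathcal C\le2\lambda F$. After each $\mathbf y$-step, $\nabla f_i(y_i)=(x-y_i)/\lambda$. The following $x$-step therefore lowers the value by $\frac\lambda2\mathcal G(\mathbf y)$. Hence one of $T$ rounds has $\mathcal G\le2F/(\lambda T)$. Take $\lambda=\delta^2/(2F)$. ∎

The next section removes the global minimization and saves a factor of $\sqrt{\min\{n,K\}}$.

## IV. Convergence Analysis for Damped SCAFFOLD

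> **Algorithm 1 (Damped SCAFFOLD).**
>
> *Input:* $x_0$, rounds $T$, local steps $Q$, local horizon $\lambda>0$, and an integer window $w\ge1$.
>
> Set $\alpha=\lambda/Q$, $\theta=1/w$ and $\beta=1-\theta$. Initialize $x_{i,0}=x_0$ and $z_{-1}=\tilde h_{i,-1}=c_{i,-1}=0$.
>
> For $t=0,\dots,T-1$, each agent $i$ does the following.
> 1. Set $x_{i,t}^0=x_{i,t}$ and $u_{i,t}=\beta z_{t-1}-\beta\tilde h_{i,t-1}-\theta c_{i,t-1}$.
> 2. For $\ell=0,\dots,Q-1$, update $x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha(g_{i,t}^\ell+u_{i,t})$.
> 3. Keep $x_{i,t+1}=x_{i,t}^Q$. Send $h_{i,t}=\frac1Q\sum_\ell g_{i,t}^\ell$ and receive $\bar h_t=\frac1n\sum_jh_{j,t}$.
> 4. Set $\tilde h_{i,t}=h_{i,t}-\bar h_t$, $\ z_t=\beta z_{t-1}+\bar h_t$ and $c_{i,t}=\beta c_{i,t-1}+\theta\tilde h_{i,t}$.
>
> *Output:* Draw a common $\tau$ uniformly from $\{0,\dots,T-w\}$. Each agent independently draws $(t_i,\ell_i)$ uniformly from $\{\tau,\dots,\tau+w-1\}\times\{0,\dots,Q-1\}$ and returns $y_i=x_{i,t_i}^{\ell_i}$.

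The output indices are independent of the run, so they can be drawn in advance. For $w=1$, the correction $u_{i,t}=\bar h_{t-1}-h_{i,t-1}$ is that of SCAFFOLD. Unlike in SCAFFOLD, the local models are never reset to a common point.

### A. Convergence Results

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*

$$w^3\le T,\qquad Q\ge8L\lambda w,\qquad Q\ge6\lambda T(8+L\lambda)\Big(C+\frac DF\Big).\tag{6}$$

*Then the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal C(\mathbf y)\le190\,\lambda F,\qquad \mathbb E\,\mathcal G(\mathbf y)\le\frac{230F}{\lambda T}\Big(\frac1w+\frac wn\Big).\tag{7}$$

*Proof.* See Appendix A-E. ∎

We tune the method using only $F$, $\delta$, $\epsilon$ and $n$:

$$\lambda=\frac{\delta^2}{1900F},\qquad T=\Big\lceil c_0\Big(\frac{K^2}{\sqrt n}+K^{3/2}\Big)\Big\rceil,\qquad w=\big\lfloor\min\{\sqrt n,\,T^{1/3}\}\big\rfloor.\tag{8}$$

Here $c_0=3\cdot10^7$. We have not optimized the constants.

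**Corollary 1.** *Let Assumptions 1–3 hold. Use (8) and the smallest positive integer $Q$ allowed by (6). Then $\mathbf y$ is $(\delta,\epsilon)$-stationary with probability at least $4/5$. If also $n\le K$ and $L\delta^2\ge F$, the number of stochastic gradients per agent is*

$$QT=O\Big(\frac{LF}{\epsilon^2}+\frac{LF(CF+D)}{n\epsilon^4}\Big).$$

*Proof.* See Appendix A-F. ∎

The last term is the usual linear-speedup term [1], [8], with $F$ in place of $\Delta_f$. The next theorem removes Assumption 3.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and use (8). There is a finite $Q_0$, depending on the instance, such that for every $Q\ge Q_0$ the output is $(\delta,\epsilon)$-stationary with probability at least $3/4$.*

*Proof.* See Appendix A-G. ∎

### B. Descent Lemma and Data Heterogeneity

Bold letters denote $n$-tuples of vectors, with inner product $\langle\mathbf a,\mathbf b\rangle=\frac1n\sum_i\langle a_i,b_i\rangle$. A single vector is identified with the constant tuple. We write $\bar a$ for the mean and $\tilde{\mathbf a}=\mathbf a-\bar a$. Constant tuples are orthogonal to tuples of mean zero, such as $\tilde{\mathbf h}_t$ and $\mathbf c_t$.

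Let $G_{i,t}^\ell=\nabla f_i(x_{i,t}^\ell)$ and $\xi_{i,t}^\ell=g_{i,t}^\ell-G_{i,t}^\ell$. Their averages over $\ell$ are $\mathbf G_t$ and $\boldsymbol\xi_t$, so $\mathbf h_t=\mathbf G_t+\boldsymbol\xi_t$. Define

$$V_t=\frac1Q\sum_\ell\|\mathbf G_t^\ell-\mathbf G_t\|^2,\quad \Sigma_t=\frac1Q\sum_\ell\mathbb E\|\boldsymbol\xi_t^\ell\|^2,\quad \mathbf r_t=\tilde{\mathbf h}_t-\mathbf c_{t-1},\quad \mathbf d_t=\mathbf h_t+\mathbf u_t.$$

Then $\mathbf x_{t+1}=\mathbf x_t-\lambda\mathbf d_t$.

Up to noise and discretization errors, one round changes the average local loss by $-\lambda\langle\mathbf h_t,\mathbf d_t\rangle-\lambda V_t$. This holds however long the round is, and it involves no curvature constant. The correction $\mathbf u_t$ is designed so that the first term splits into a stored part and a dissipated part:

$$S_t=\frac\lambda2\Big(\beta^2\|z_{t-1}\|^2+\beta\|\tilde{\mathbf h}_{t-1}\|^2+\|\mathbf c_{t-1}\|^2\Big),$$

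$$W_t=(1-\beta^2)\big(\|z_t\|^2+\|\mathbf r_t\|^2\big)+\|\bar h_t\|^2+\beta\|\tilde{\mathbf h}_t-\tilde{\mathbf h}_{t-1}\|^2.$$

**Lemma 2.** *On every run,*

$$\lambda\langle\mathbf h_t,\mathbf d_t\rangle=S_{t+1}-S_t+\frac\lambda2W_t.\tag{9}$$

*Each of $\|z_t\|^2$, $\|\mathbf r_t\|^2$, $\|\bar h_t+\mathbf r_t\|^2$ and $\|\mathbf d_t\|^2$ is at most $wW_t$. Moreover,*

$$\|\bar h_t+\tilde{\mathbf d}_t\|^2\le W_t,\qquad \frac\lambda2\|\mathbf u_t\|^2\le S_t,\qquad \|\tilde{\mathbf x}_t\|^2\le4\lambda S_t.\tag{10}$$

*Proof.* See Appendix A-A. ∎

To prove both theorems at once, we use a weaker form of Assumption 3.

**Assumption 3′.** The numbers $f_i^*$ are any lower bounds of the $f_i$ with $f(x_0)-\frac1n\sum_if_i^*\le F$. The gradients grow at most linearly, $\nu_i=C(f_i-f_i^*)+D$, and for all $x,x'$,

$$f_i(x')\le f_i(x)+\langle\nabla f_i(x),x'-x\rangle+\frac L2\|x'-x\|^2+\frac F{QT}.\tag{11}$$

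By induction, the iterates then have finite second moments, so all expectations below are finite. Lemmas 3–5 assume (6) and Assumptions 1, 2 and 3′. Our Lyapunov function is

$$\mathcal L_t=\frac1n\sum_i\big[f_i(x_{i,t})-f_i^*\big]+S_t\ \ge0.$$

**Lemma 3.** *With $\gamma=\lambda(8+L\lambda)/Q$,*

$$\mathbb E\mathcal L_{t+1}\le\mathbb E\mathcal L_t-\frac\lambda4\mathbb E[W_t+V_t]+\gamma\Sigma_t+\frac FT.$$

*Proof.* See Appendix A-B. ∎

Heterogeneity enters only through $\mathcal L_0\le F$. Since the agents hold different models, their average loss can fall below $f^*$, but by at most $\sigma_f^*$.

### C. Supporting Lemmas

Put $\mathcal E=F/(\lambda T)$.

**Lemma 4.** *We have $\mathbb E\mathcal L_t\le3F$ for $t\le T$, $\ \mathbb E\|\boldsymbol\xi_t\|^2\le\mathcal E/8$ for $t<T$, and*
$$\frac1T\sum_{t<T}\mathbb E[W_t+V_t]\le12\mathcal E.$$

*Proof.* See Appendix A-C. ∎

**Lemma 5.** *Let $X_t^2=\frac1n\sum_i\max_{\ell\le Q}\|x_{i,t}^\ell-x_{i,t}\|^2$. Then $\sum_{t<T}\mathbb EX_t^2\le50\,w\lambda F$.*

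*Proof.* See Appendix A-D. ∎

These lemmas explain the two terms in (7). The bound on the momentum $z_t$ makes the mean gradient over a window have squared norm $O(\mathcal E/w)$. The bound on $\mathbf r_t$ limits the variance of the agents' gradients within that window to $O(w\mathcal E)$. Independent sampling divides this variance by $n$.

## V. Lower Bound for All Randomized Algorithms

An algorithm with $T$ rounds has $T+1$ local phases. In each phase, every agent makes up to $Q$ adaptive queries at arbitrary points and receives exact values and gradients of its own function. Between phases, the agents share everything they know. After the last phase, agent $i$ outputs $y_i$. The agents may use shared randomness and unlimited computation.

### A. Complexity Result

**Theorem 3.** *There are absolute constants $c_1,c_2,K_0>0$ with the following property. Let $n\ge2$, $Q\ge1$, $\delta,\epsilon,\Delta>0$ and $\sigma\ge0$, and suppose $K=(\Delta+\sigma)/(\delta\epsilon)\ge K_0$. Then there are a finite $L$ independent of $Q$, a dimension $p$, and a distribution over instances such that:*

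1. *every instance has nonnegative $L$-smooth $f_i$, with $\Delta_f\le\Delta$ and $\sigma_f^*\le\sigma$;*
2. *every algorithm with $T\le c_1(K^2/\sqrt n+K^{3/2})$ rounds achieves (4) with probability at most $1/10$.*

*If $\Delta\ge\sigma$, one can take $L=c_2\Delta/\delta^2$.*

*Proof.* See Appendix B-D. ∎

Theorems 2 and 3 prove (5). When $\Delta\ge\sigma$, the rate is also optimal within the smooth class of [1], for every $L\ge c_2\Delta/\delta^2$.

*Remark 2.* A common point with $\|\nabla f(x)\|\le\epsilon$ satisfies (4) for every $\delta$. Letting $\delta\to0$ shows that no number of rounds depending only on $F$, $\epsilon$ and $n$ can guarantee such a point.

### B. The Hard Instance

We construct an instance for the tolerances $(1,1/4)$ with $x_0=0$, and rescale it later. It consists of $N$ paths of coordinates, each of which takes about $m$ rounds to traverse. A nonconvex term starts pushing path $j$ once path $j-1$ has moved.

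**Parameters.** Assume $K\ge640^2$. The weights $\omega_i$ specify who holds the nonconvex term.

- *Case I, $n\le K$.* Let $\omega=(n,0,\dots,0)$, $\ m=2\lceil\sqrt n/2\rceil$, $\ N=\lfloor(K/(320m))^2\rfloor$ and $\eta=m/\sqrt N$.
- *Case II, $n>K$.* Let $\omega=(1,\dots,1)$, $\ N=\lfloor K/864\rfloor$, $\ m=2\lceil\sqrt N/2\rceil$ and $\eta=3$.

In Case I, $\sqrt n\le m\le2\sqrt n$ and $N\ge1$. In Case II, $3\le\sqrt N\le m\le2\sqrt N$. In both cases, for an absolute constant $c>0$,

$$H:=6m\sqrt N+14N\eta\le\frac K{16},\qquad Nm\ge c\Big(\frac{K^2}{\sqrt n}+K^{3/2}\Big).\tag{12}$$

There are two variants. The *free* variant, used when $\Delta\ge\sigma$, has $M=m$. The *anchored* variant, used when $\Delta<\sigma$, has $M=Nm$. Fix

$$\kappa\ge30\sqrt N,\qquad 0<\vartheta\le\min\Big\{\frac\eta2,\frac1{4\sqrt N}\Big\},\qquad Z=4\sqrt{nM}+2.$$

A large radius $R$ is chosen after these parameters. The dimension $p$ is chosen last.

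**Scalar functions.** For $a>0$, let
$$\phi_a(s)=\int_{-\infty}^s\min\{1,(r/a-1)_+\}\,dr.$$
This function vanishes for $s\le a$ and has slope $1$ for $s\ge2a$. Its derivative is $1/a$-Lipschitz, and $(s-2a)_+\le\phi_a(s)\le(s-a)_+$. Let $\rho$ be the even convex function with $\rho(0)=0$ and

$$\rho'(s)=\kappa\,\operatorname{sign}(s)\min\{(|s|-2\vartheta)_+,\,Z\}.$$

**Coordinates.** Let $\pi(x)=\big(1-\phi_R(\|x\|-3R)/\|x\|\big)x$, with $\pi(0)=0$. This map is the identity for $\|x\|\le4R$. It is $1$-Lipschitz, its Jacobian is $O(1/R)$-Lipschitz, and $\|\pi(x)\|\le5R$. Also, $\|\pi(x)\|$ is nondecreasing along rays from the origin.

Take orthonormal vectors $e_{k,j}\in\mathbb R^p$ for $0\le k\le M$ and $1\le j\le N$. Set $s_0=s_m=1$, $\ s_k=m^{-1/2}$ for $0<k<m$, and $s_k=M^{-1/2}$ for $k>m$. Then

$$\sum_{k=0}^Ms_k^2\le4,\qquad \sum_{k=0}^ms_k^{-2}\le m^2.\tag{13}$$

Define
$$v_{k,j}(x)=\frac{\langle e_{k,j},\pi(x)\rangle}{s_k},\qquad a_j=v_{0,j},\qquad b_j=v_{m,j},\qquad b_0\equiv4\eta.$$
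The *level* of $(k,j)$ is $(j-1)m+k$.

**Local functions.** The nonconvex term is $A=\phi_H(\Gamma+3H)$, where

$$\Gamma=\sum_{j=1}^N\big[\phi_\eta(-a_j)-\phi_\eta(a_j+b_{j-1})\big]+2\sum_{j=1}^{N-1}\phi_\eta(b_j-5\eta).$$

For $0\le k<M$, *link* $k$ is the function $B_k=\sum_j\rho(v_{k,j}-v_{k+1,j})$. Set $B_M=\sum_j\rho(v_{M,j})$ in the anchored variant, and $B_M=0$ in the free variant.

Let $I_k$ be the set of agents whose index has the parity of $k$. Then $n/3\le|I_k|\le2n/3$. Define

$$f_i(x)=\omega_iA(x)+\sum_{k:\,i\in I_k}\frac n{|I_k|}B_k(x)+\Psi(x),\qquad \Psi(x)=4\sqrt N\,\phi_R(\|x\|).\tag{14}$$

Every partial derivative of $\Gamma$ has magnitude at most $2$, so $A$ is $3\sqrt N$-Lipschitz. Each $f_i$ is nonnegative and $\Lambda_0$-Lipschitz, for some $\Lambda_0$ independent of $R$ and $p$.

### C. Supporting Lemmas

The following lemmas hold for all sufficiently large $R$. The threshold does not depend on $Q$, $p$ or the vectors $e_{k,j}$.

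**Lemma 6.** *The $f_i$ are smooth, with a constant independent of $p$.*

1. *In the free variant with $\kappa=30\sqrt N$, this constant is $O(K)$, $\ \Delta_f\le2H$ and $\sigma_f^*=0$.*
2. *In the anchored variant, $\sigma_f^*\le2H$, and $\Delta_f$ can be made arbitrarily small by the choice of $\kappa$ and $\vartheta$.*

*Proof.* See Appendix B-A. ∎

**Lemma 7.** *Suppose $|v_{k,j}(y_i)|<\vartheta$ for every agent $i$ and every $(k,j)$ of level at least $Nm$. Then $\mathbf y$ is not $(1,1/4)$-stationary.*

*Proof.* See Appendix B-B. ∎

**Lemma 8.** *Let $(e_{k,j})$ be a uniformly random orthonormal family, and let $p$ be sufficiently large. For any algorithm with $T+2<Nm$, the output satisfies the hypothesis of Lemma 7 with probability at least $9/10$.*

*Proof.* See Appendix B-C. ∎

*Remark 3.* The speedup in $n$ depends on measuring consensus in mean square. Lemma 7 uses $m\ge\sqrt n$ only to ensure $\|y_1-\bar y\|\le m$. If every agent must lie within $\delta$ of the mean, Case I works with $m=2$ and gives the lower bound $\Omega(K^2)$ for every $n\ge2$.

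## VI. Conclusions

When only lower boundedness is known, the round complexity of finding a $(\delta,\epsilon)$-stationary tuple depends on the functions only through $\Delta_f+\sigma_f^*$. It decreases as $1/\sqrt n$ until $n$ is of order $K$, and then stays at order $K^{3/2}$. Smoothness and variance can be paid for entirely by local computation.

We do not claim that the sample complexity in Corollary 1 is optimal. The round complexity for $L$-smooth functions in the intermediate range $\epsilon/L\ll\delta\ll\sqrt{F/L}$ is also not determined here.

## Appendix A. Proofs for Damped SCAFFOLD

### A. Proof of Lemma 2

The updates give $\mathbf d_t=z_t+\tilde{\mathbf d}_t$, where

$$\tilde{\mathbf d}_t=\beta(\tilde{\mathbf h}_t-\tilde{\mathbf h}_{t-1})+\theta\mathbf r_t,\qquad \theta\mathbf r_t=\mathbf c_t-\mathbf c_{t-1}.\tag{15}$$

Hence $\langle\mathbf h_t,\mathbf d_t\rangle=\langle\bar h_t,z_t\rangle+\langle\tilde{\mathbf h}_t,\tilde{\mathbf d}_t\rangle$. Expanding squares gives

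$$\begin{aligned}
2\langle\bar h_t,z_t\rangle&=\|z_t\|^2-\beta^2\|z_{t-1}\|^2+\|\bar h_t\|^2,\\
2\langle\tilde{\mathbf h}_t,\tilde{\mathbf h}_t-\tilde{\mathbf h}_{t-1}\rangle&=\|\tilde{\mathbf h}_t\|^2-\|\tilde{\mathbf h}_{t-1}\|^2+\|\tilde{\mathbf h}_t-\tilde{\mathbf h}_{t-1}\|^2,\\
2\langle\tilde{\mathbf h}_t,\theta\mathbf r_t\rangle&=\|\mathbf c_t\|^2-\|\mathbf c_{t-1}\|^2+(2\theta-\theta^2)\|\mathbf r_t\|^2.
\end{aligned}$$

Since $2\theta-\theta^2=1-\beta^2$, these identities prove (9).

By convexity, $\|\tilde{\mathbf d}_t\|^2\le\beta\|\tilde{\mathbf h}_t-\tilde{\mathbf h}_{t-1}\|^2+\theta\|\mathbf r_t\|^2$. All the bounds involving $W_t$ now follow from orthogonality and $1-\beta^2\ge\theta$. Similarly,
$$\|\mathbf u_t\|^2\le\beta^2\|z_{t-1}\|^2+\beta\|\tilde{\mathbf h}_{t-1}\|^2+\theta\|\mathbf c_{t-1}\|^2\le2S_t/\lambda.$$
Finally, summing (15) gives $\tilde{\mathbf x}_t=-\lambda(\beta\tilde{\mathbf h}_{t-1}+\mathbf c_{t-1})$, so $\|\tilde{\mathbf x}_t\|^2\le4\lambda S_t$. ∎

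### B. Proof of Lemma 3

Fix $t$ and omit it from the notation where possible. Let $P^\ell=\frac1n\sum_i[f_i(x_{i,t}^\ell)-f_i^*]$. By (11) and unbiasedness,

$$\mathbb E[P^{\ell+1}-P^\ell]\le\mathbb E\Big[-\alpha\langle\mathbf G^\ell,\mathbf G^\ell+\mathbf u\rangle+\frac{L\alpha^2}2\big(\|\mathbf G^\ell+\mathbf u\|^2+\|\boldsymbol\xi^\ell\|^2\big)\Big]+\frac F{QT}.\tag{16}$$

The correction $\mathbf u$ is constant within the round. Summing over $\ell$ therefore gives

$$\mathbb E[P^Q-P^0]\le-\lambda\,\mathbb E\big[\langle\mathbf G,\mathbf G+\mathbf u\rangle+V\big]+\frac{L\alpha\lambda}2\big(\mathbb E\|\mathbf G+\mathbf u\|^2+\mathbb EV+\Sigma\big)+\frac FT.\tag{17}$$

The $\boldsymbol\xi^\ell$ are martingale differences, so $\mathbb E[\boldsymbol\xi\mid\mathcal F_t^0]=0$ and $\mathbb E\|\boldsymbol\xi\|^2=\Sigma/Q$. The two differences
$$\mathbf h-(\bar h+\tilde{\mathbf d})=\beta\tilde{\mathbf h}_{t-1}+\theta\mathbf c_{t-1},\qquad \mathbf d-(\bar h+\tilde{\mathbf d})=\beta z_{t-1}$$
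are $\mathcal F_t^0$-measurable. Using $\mathbf G=\mathbf h-\boldsymbol\xi$, Young's inequality and (10), we obtain

$$\begin{aligned}
\mathbb E\langle\mathbf G,\mathbf G+\mathbf u\rangle&=\mathbb E\langle\mathbf h,\mathbf d\rangle-2\mathbb E\langle\boldsymbol\xi,\bar h+\tilde{\mathbf d}\rangle+\frac\Sigma Q\\
&\ge\mathbb E\langle\mathbf h,\mathbf d\rangle-\frac18\mathbb EW-\frac{7\Sigma}Q.
\end{aligned}$$

Also,

$$\|\mathbf G+\mathbf u\|^2=\|\mathbf d-\boldsymbol\xi\|^2\le2wW+2\|\boldsymbol\xi\|^2.\tag{18}$$

Substituting these bounds and (9) into (17) gives

$$\mathbb E[\mathcal L_{t+1}-\mathcal L_t]\le-\lambda\Big(\frac38-L\alpha w\Big)\mathbb EW-\lambda\Big(1-\frac{L\alpha}2\Big)\mathbb EV+\frac\lambda Q\Big(7+L\alpha+\frac{L\lambda}2\Big)\Sigma+\frac FT.$$

The claim follows because $L\alpha w\le1/8$. ∎

### C. Proof of Lemma 4

We have $-2\langle\mathbf G^\ell,\mathbf G^\ell+\mathbf u\rangle\le\|\mathbf u\|^2-\|\mathbf G^\ell+\mathbf u\|^2$ and $L\alpha\le1$. Summing (16) over the first $\ell$ steps and using (10) gives

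$$\mathbb EP^\ell\le\mathbb E\mathcal L_t+\frac\gamma2\Sigma_t+\frac FT.$$

The variance bound gives $\Sigma_t\le C\max_\ell\mathbb EP^\ell+D$, and (6) gives $C\gamma\le1$. Hence

$$\Sigma_t\le2C\big(\mathbb E\mathcal L_t+F/T\big)+2D.$$

We show by induction that $\mathbb E\mathcal L_t\le F+2Ft/T$. This holds for $t=0$. If it holds for some $t<T$, then $\Sigma_t\le6(CF+D)$, so $\gamma\Sigma_t\le F/T$ by (6). Lemma 3 then gives

$$\mathbb E\mathcal L_{t+1}\le\mathbb E\mathcal L_t-\frac\lambda4\mathbb E[W_t+V_t]+\frac{2F}T.$$

This completes the induction. Summing over $t$ and using $\mathcal L_T\ge0$ gives $\frac\lambda4\sum_t\mathbb E[W_t+V_t]\le3F$. Finally, $\mathbb E\|\boldsymbol\xi_t\|^2=\Sigma_t/Q\le F/(T\gamma Q)\le\mathcal E/8$. ∎

### D. Proof of Lemma 5

Write
$$x_{i,t}^\ell-x_{i,t}=-\alpha\sum_{k<\ell}(G_{i,t}^k+u_{i,t})-\alpha\sum_{k<\ell}\xi_{i,t}^k.$$
Apply Cauchy–Schwarz to the first sum and Doob's $L^2$ maximal inequality to the second. With (18), this gives

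$$\begin{aligned}
\mathbb EX_t^2&\le2\lambda^2\,\mathbb E\big[V_t+\|\mathbf G_t+\mathbf u_t\|^2\big]+8\lambda^2\,\mathbb E\|\boldsymbol\xi_t\|^2\\
&\le\lambda^2\,\mathbb E\big[2V_t+4wW_t+12\|\boldsymbol\xi_t\|^2\big].
\end{aligned}$$

By Lemma 4, the sum over $t$ is at most $\lambda^2T(48w+\frac32)\mathcal E\le50w\lambda F$. ∎

### E. Proof of Theorem 1

We prove (7) under Assumption 3′, which Assumption 3 implies. Set $W_{-1}=V_{-1}=0$. Since $w^3\le T$, the index $\tau$ takes at least $T/2$ values. Lemmas 4 and 5 therefore give

$$\mathbb E[W_{\tau+k}+V_{\tau+k}]\le24\mathcal E\quad(-1\le k<w),\qquad \mathbb EX_{\tau+k}^2\le\frac{100w\lambda F}T\quad(0\le k<w).\tag{19}$$

Let $\mathcal I=\{\tau,\dots,\tau+w-1\}$.

*Consensus.* We have $\mathcal C(\mathbf y)\le\|\mathbf y-\bar x_\tau\|^2$. Given the run and $\tau$, the expectation of the right side is the average of $\|\mathbf x_t^\ell-\bar x_\tau\|^2$ over $t\in\mathcal I$ and $\ell<Q$. Each of these norms is at most $\|\tilde{\mathbf x}_\tau\|+\sum_{k=0}^{w-1}X_{\tau+k}$. By (10), Lemma 4, (19) and Minkowski's inequality,

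$$\mathbb E\,\mathcal C(\mathbf y)\le\Big(\sqrt{12}+10\sqrt{w^3/T}\Big)^2\lambda F\le190\lambda F.$$

*Mean of the gradient.* Given the run and $\tau$, the mean of $\frac1n\sum_i\nabla f_i(y_i)$ is $\frac1w\sum_{t\in\mathcal I}(\bar h_t-\bar\xi_t)$. Since $\bar h_t=z_t-\beta z_{t-1}$,

$$\sum_{t\in\mathcal I}\bar h_t=z_{\tau+w-1}+\theta\sum_{t=\tau}^{\tau+w-2}z_t-\beta z_{\tau-1}.$$

The absolute values of the coefficients add up to at most $3$. By Lemma 2 and (19), each $z_{\tau+k}$ has second moment at most $24w\mathcal E$. The $\bar\xi_t$ are martingale differences with second moments at most $\mathcal E/8$. The conditional mean therefore has second moment at most

$$\Big(3\sqrt{24}+\frac1{\sqrt8}\Big)^2\frac{\mathcal E}w\le\frac{230\,\mathcal E}w.$$

*Variance of the gradient.* Given the run and $\tau$, the vectors $\nabla f_i(y_i)$ are independent. We bound the variance of each by its second moment about $c_{i,\tau-1}$. The variance of their average is then at most

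$$\frac1{nw}\sum_{t\in\mathcal I}\big(V_t+\|\mathbf G_t-\mathbf c_{\tau-1}\|^2\big).$$

By (15),

$$\mathbf G_t-\mathbf c_{\tau-1}=(\bar h_t+\mathbf r_t)+\theta\sum_{s=\tau}^{t-1}\mathbf r_s-\boldsymbol\xi_t.$$

By Lemma 2, (19) and Minkowski's inequality, the expected variance is at most

$$\frac1n\Big[24+\Big(2\sqrt{24w}+\frac1{\sqrt8}\Big)^2\Big]\mathcal E\le\frac{130\,w\mathcal E}n.$$

Adding the two contributions proves (7). ∎

### F. Proof of Corollary 1

The window in (8) satisfies $w^3\le T$ and $\frac1w+\frac wn\le3(n^{-1/2}+T^{-1/3})$. Thus (7) gives

$$\mathbb E\,\mathcal C\le\frac{\delta^2}{10},\qquad \mathbb E\,\mathcal G\le690\cdot1900\,\epsilon^2K^2\Big(\frac1{\sqrt n\,T}+\frac1{T^{4/3}}\Big)\le\frac{\epsilon^2}{10}.\tag{20}$$

Markov's inequality gives the success probability.

By (6), $QT=O\big(T+L\lambda wT+\lambda(1+L\lambda)T^2(CF+D)/F\big)$. If $n\le K$, then $T=O(K^2/\sqrt n)$, so $\lambda T=O(F/(\sqrt n\,\epsilon^2))$. If $L\delta^2\ge F$, then $1+L\lambda=O(L\lambda)$ and $T=O(LF/\epsilon^2)$. Substituting these bounds and $w\le\sqrt n$ finishes the proof. ∎

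### G. Proof of Theorem 2

Let $\mathcal B$ be the closed ball about $x_0$ with squared radius $1000\,nTw\lambda F$. It does not depend on $Q$. Choose a smooth, compactly supported $\psi:\mathbb R^p\to[0,1]$ that equals $1$ near $\mathcal B$, and put
$$\hat f_i=f_i^*+\psi\cdot(f_i-f_i^*).$$
Then $\hat f_i\ge f_i^*$, and $\hat f_i=f_i$ near $\mathcal B$. The gradients $\nabla\hat f_i$ are bounded and share a bounded, nondecreasing modulus of continuity $\varpi$, with $\varpi(s)\to0$ as $s\to0$.

Define an auxiliary run that follows the true run until some iterate leaves $\mathcal B$, and uses the exact gradients of the $\hat f_i$ from then on. This is a run of Algorithm 1 on the $\hat f_i$, with $C=0$ and $D=\max_i\sup_{\mathcal B}\nu_i<\infty$.

Choose $a>0$ with $8a\lambda w\le1$ and $12a\lambda^2TD\le F$, and set $L=aQ$. Then (6) holds once $Q\ge96\lambda TD/F$.

To verify (11), note that the first-order Taylor remainder of $\hat f_i$ at distance $s$ is at most $s\varpi(s)$. Let $s_Q=2\sup\varpi/(aQ)$. For $s\ge s_Q$, the remainder is at most $Ls^2/2$. For $s<s_Q$, it is at most $s_Q\varpi(s_Q)=o(1/Q)$. Thus Assumption 3′ holds for all large $Q$.

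By (20), the auxiliary output is $(\delta,\epsilon)$-stationary for the $\hat f_i$ with probability at least $4/5$. By Lemma 5, the auxiliary run satisfies

$$\mathbb E\max_{i,t,\ell}\|x_{i,t}^\ell-x_0\|^2\le nT\sum_t\mathbb EX_t^2\le50\,nTw\lambda F.$$

It therefore stays in $\mathcal B$ with probability at least $19/20$. On that event the two runs coincide, and so do the gradients at their outputs. The success probability is at least $\frac45-\frac1{20}=\frac34$. ∎

## Appendix B. Proofs for the Lower Bound

### A. Proof of Lemma 6

*Smoothness.* First replace $\pi$ by the identity. Each variable occurs in at most two terms of $\Gamma$, so $\Gamma$ is $O(1/\eta)$-smooth. Since $\|\nabla\Gamma\|^2\le8N$ and $H\ge14N\eta$, the function $A$ is also $O(1/\eta)$-smooth. Links of the same parity involve disjoint coordinates, so the links of one agent contribute $O(\kappa M)$.

Restoring $\pi$ and adding $\Psi$ increases the smoothness constant by an amount that tends to zero as $R\to\infty$. In the free variant, both $\omega_i/\eta$ and $\kappa M$ are $O(m\sqrt N)=O(K)$.

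*The gaps.* Since $\Gamma(0)\le0$, both variants have $f(0)=A(0)\le2H$.

In the free variant, take the point in the span of the $e_{k,j}$ with $v_{k,N}=2H+2\eta$ for all $k$ and all other $v_{k,j}$ equal to zero. Its norm is below $R$ when $R$ is large. At this point all links vanish and $\Gamma\le-2H$, so every $f_i$ vanishes. Hence $f^*=f_i^*=0$, which gives $\sigma_f^*=0$ and $\Delta_f\le2H$.

In the anchored variant, nonnegativity gives $\sigma_f^*\le f^*\le2H$. Put $v_{M+1,j}=0$. At any $x$, let $s$ be the largest of the numbers $|v_{k,j}-v_{k+1,j}|$. Then every $|v_{k,j}|$ is at most $(M+1)s$. With $\Lambda=4N(M+1)$, it follows that $A(x)\ge A(0)-\Lambda s$. For $\kappa\ge\Lambda$, the function $\rho(s)-\Lambda s$ is minimized at $s=2\vartheta+\Lambda/\kappa$. Therefore

$$f(x)-f(0)\ge\rho(s)-\Lambda s\ge-\Lambda\big(2\vartheta+\Lambda/\kappa\big).$$

This tends to zero as $\kappa\to\infty$ and $\vartheta\to0$. ∎

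### B. Proof of Lemma 7

Suppose that $\mathcal C(\mathbf y)\le1$ and that $g=\frac1n\sum_i\nabla f_i(y_i)$ satisfies $\|g\|\le1/4$. In particular, $\|y_i-\bar y\|\le\sqrt n$ for every $i$. Take $R\ge2\sqrt n$.

*Step 1: every $y_i$ has norm below $4R$.* Suppose $\|\bar y\|>3R$. Then $\|y_i\|\ge2R$, and the unit vectors $y_i/\|y_i\|$ and $\bar y/\|\bar y\|$ differ by at most $\sqrt n/R$.

Each link is nondecreasing along rays from the origin. The radial derivative of $f_i$ at $y_i$ is therefore at least $4\sqrt N-3\omega_i\sqrt N$. The weights $\omega_i$ average to $1$, so

$$\Big\langle g,\frac{\bar y}{\|\bar y\|}\Big\rangle\ge\sqrt N-\frac{\Lambda_0\sqrt n}R>\frac14$$

for large $R$. This is a contradiction, so $\|\bar y\|\le3R$. All $y_i$ lie in the open ball on which $\pi$ is the identity. From now on we treat the $v_{k,j}$ as linear functions, and write $v_k=(v_{k,j})_{j\le N}$.

*Step 2: the links are only slightly stretched on average.* Let
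$$q_{k,j}=\sum_{k'\le k}s_{k'}e_{k',j}.$$
Moving along $q_{k,j}$ raises $v_{0,j},\dots,v_{k,j}$ at unit speed and fixes the other coordinates. For fixed $k$, these vectors are orthogonal, and their norms are at most $2$ by (13).

Fix $k<M$. The links contribute to $\langle g,q_{k,j}\rangle$ exactly

$$J_{k,j}=\frac1{|I_k|}\sum_{i\in I_k}\rho'\big(v_{k,j}(y_i)-v_{k+1,j}(y_i)\big).$$

The parts of $g$ coming from $A$ and $\Psi$ have norms at most $3\sqrt N$ and $4\sqrt N$. Hence the vector $J_k=(J_{k,j})_j$ satisfies

$$\|J_k\|\le2\Big(\frac14+7\sqrt N\Big)\le15\sqrt N\le\frac\kappa2.$$

The values of $v_{k,j}-v_{k+1,j}$ at any two of the $y_i$ differ by at most $4\sqrt{nM}$. If one of them exceeded $Z$ in magnitude, all would have the same sign and magnitude above $2$. This would give $|J_{k,j}|\ge\kappa$, which is impossible. Thus

$$|v_{k,j}(y_i)-v_{k+1,j}(y_i)|\le Z\quad\text{for all }i,\ j\text{ and }k<M.\tag{21}$$

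On $[-Z,Z]$ we have $|\rho'(s)/\kappa-s|\le2\vartheta$. Writing $\bar y^{(k)}$ for the mean of the $y_i$ over $I_k$, we obtain

$$\|v_k(\bar y^{(k)})-v_{k+1}(\bar y^{(k)})\|\le\frac12+2\vartheta\sqrt N\le1.\tag{22}$$

Let $\zeta=\bar y^{(0)}-\bar y^{(1)}$. The variance between the two groups is at least $\frac29\|\zeta\|^2$ and at most $\mathcal C(\mathbf y)$, so $\|\zeta\|\le3/\sqrt2$. Each $\bar y^{(k)}-\bar y$ is a multiple of $\zeta$ with coefficient at most $2/3$ in magnitude. By Cauchy–Schwarz and (13), $\sum_{k\le m}\|v_k(\zeta)\|\le m\|\zeta\|$. Summing (22) over $k<m$ gives

$$\|v_0(\bar y)-v_m(\bar y)\|\le m+\frac43\sum_{k\le m}\|v_k(\zeta)\|\le(1+2\sqrt2)m\le4m.\tag{23}$$

*Step 3: the truncation in $A$ is inactive for most of the weight.* We define a reference point $y^\circ$ and a set of *good* agents.

- In Case I, $y^\circ=y_1$, and agent $1$ is good.
- In Case II, $y^\circ=\bar y$, and agent $i$ is good if $\|y_i-\bar y\|\le3$.

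In both cases, good agents carry at least $8/9$ of the weights $\omega_i/n$. Each good agent satisfies $\|y_i-y^\circ\|\le\eta$ and $\|y_i-\bar y\|\le m$. By (23),
$$\|v_0(y_i)-v_m(y_i)\|\le4m+\sqrt2\,m\le6m.$$

Use the inequalities $\phi_\eta(a+b)\le a_++b_+$ and $2\phi_\eta(b-5\eta)\ge2b_+-14\eta$. The coordinate $b_N$ has level $Nm$, so $b_N(y_i)<\vartheta\le\eta$. At the point of a good agent,

$$\begin{aligned}
\Gamma&\ge-\sum_{j=1}^N\big[(a_j)_+-(b_j)_+\big]-(b_N)_+-4\eta-14(N-1)\eta\\
&\ge-6m\sqrt N-14N\eta=-H.
\end{aligned}$$

Therefore $\nabla A=\nabla\Gamma$ at these points.

*Step 4: some path has a net force.* Let $j\ge1$ be the first index with $b_j(y^\circ)<5\eta$. It exists because $b_N(y^\circ)<\vartheta$. Put $q=q_{M,j}$.

The derivative of $\Gamma$ along $q$ is at most

$$-\phi_\eta'(-a_j)-\phi_\eta'(a_j+b_{j-1})+2\phi_\eta'(b_j-5\eta).$$

This is at most $2$ everywhere. At the point of a good agent, $b_{j-1}\ge4\eta$ and $b_j\le6\eta$, so the last term vanishes. If $a_j\le-2\eta$, the first term equals $-1$. Otherwise the second term equals $-1$. Since $0\le\phi_H'\le1$, the contribution of $A$ to $\langle g,q\rangle$ is at most $-\frac89+\frac29=-\frac23$.

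The links $B_k$ with $k<M$ are constant along $q$. In the anchored variant, $v_{M,j}$ has level at least $Nm$, so it lies where $\rho'=0$ at every $y_i$. Thus the links contribute nothing.

Finally, $\nabla\Psi(y_i)$ is a multiple of $y_i$ with coefficient in $[0,4\sqrt N/R]$. By (13) and (21),

$$\langle y_i,q\rangle=\sum_ks_k^2\,v_{k,j}(y_i)\le4\big(5\eta+2\sqrt n+MZ\big).$$

For large $R$, the contribution of $\Psi$ is therefore at most $1/12$.

Altogether $\langle g,q\rangle\le-7/12$. Since $\|q\|\le2$, we get $\|g\|\ge7/24>1/4$, a contradiction. ∎

### C. Proof of Lemma 8

For $\ell\ge1$, let $f_i^{[\ell]}$ be obtained from (14) by replacing every $v_{k,j}$ of level above $\ell$ with zero. It depends only on the vectors $e_{k,j}$ of level at most $\ell$.

*Claim.* Suppose that $\ell$ and $i$ have different parities, and that $|v_{k,j}(x)|<\vartheta$ at all levels above $\ell$. Then $f_i=f_i^{[\ell]}$ near $x$.

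To see this, note that each summand of $\Gamma$ or $B_M$ involves coordinates of a single level. Because $m$ is even, the other link summands of agent $i$ join levels $\ell'$ and $\ell'+1$, where $\ell'$ has the parity of $i$. So no summand involves both a level at most $\ell$ and a level above $\ell$. Every summand involving only levels above $\ell$ vanishes near $x$, because $\rho$ vanishes on $[-2\vartheta,2\vartheta]$ and $2\vartheta\le\eta$. This proves the claim.

For each phase $t=1,\dots,T+1$, let $\ell(i,t)$ be the element of $\{t,t+1\}$ whose parity differs from that of $i$. Consider a *censored run*, in which agent $i$ is answered in phase $t$ according to $f_i^{[\ell(i,t)]}$. Treat each output as one more query in the last phase.

All answers before phase $t$ depend only on levels at most $t$. Thus each query $x$ of agent $i$ in phase $t$ is determined by the random seed and the vectors of level at most $\ell(i,t)$. Given these, each remaining $e_{k,j}$ is uniform on the unit sphere of a subspace of dimension at least $p'=p-N(M+1)$. Since $\|\pi(x)\|\le5R$ and $s_k^{-2}\le M$, Chebyshev's inequality gives

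$$\mathbb P\big(|v_{k,j}(x)|\ge\vartheta\big)\le\frac{25R^2M}{\vartheta^2p'}.$$

There are at most $n(Q+1)Nm$ queries and $N(M+1)$ coordinates. For large $p$, a union bound shows that with probability at least $9/10$ none of these events occurs.

In that case, the claim and induction over the queries show that the true run equals the censored run. The outputs then satisfy $|v_{k,j}(y_i)|<\vartheta$ at all levels above $T+2$. These include all levels at least $Nm$. ∎

### D. Proof of Theorem 3

Use the random instance (14), and replace each $f_i$ by $x\mapsto4\delta\epsilon f_i(x/\delta)$. A tuple $\mathbf y$ is $(\delta,\epsilon)$-stationary for the rescaled functions exactly when $\mathbf y/\delta$ is $(1,1/4)$-stationary for the original ones. By (12),

$$4\delta\epsilon\cdot2H\le\frac{\Delta+\sigma}2\le\max\{\Delta,\sigma\}.$$

If $\Delta\ge\sigma$, use the free variant. Lemma 6 gives $\Delta_f\le\Delta$, $\ \sigma_f^*=0$ and $L=O(\epsilon K/\delta)=O(\Delta/\delta^2)$.

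If $\Delta<\sigma$, use the anchored variant. Lemma 6 gives $\sigma_f^*\le\sigma$, and we choose $\kappa$ and $\vartheta$ so that $\Delta_f\le\Delta$.

In both cases only $p$ depends on $Q$. Take $c_1=c/2$, with $c$ from (12), and choose $K_0\ge640^2$ with $cK_0^{3/2}>4$. Then $T\le c_1(K^2/\sqrt n+K^{3/2})$ implies $T+2<Nm$. Lemmas 7 and 8 complete the proof. ∎

## References

[1] K. Huang, X. Li, and S. Pu, "Distributed stochastic optimization under a general variance condition," arXiv:2301.12677, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[4] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," *Trans. Mach. Learn. Res.*, 2023.

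[5] V. Patel, S. Zhang, and B. Tian, "Global convergence and stability of stochastic gradient descent," *NeurIPS*, 2022.

[6] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Process.*, 2019.

[7] H. Sun, S. Lu, and M. Hong, "Improving the sample and communication complexity for decentralized non-convex optimization: A joint gradient estimation and tracking approach," arXiv:1910.05857, 2019.

[8] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under a general variance condition," arXiv:2611.14239, 2026.

[9] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," *ICLR*, 2020.

[10] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," *ICLR*, 2024.

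[11] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

[12] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

[13] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," *ICML*, 2022.

[14] K. Palenzuela, A. Dadras, A. Yurtsever, and T. Löfstedt, "Provable reduction in communication rounds for non-smooth convex federated learning," arXiv:2503.21627, 2025.

[15] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

[16] Y. Demidovich et al., "Methods with local steps and random reshuffling for generally smooth non-convex federated optimization," arXiv:2412.02781, 2024.

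[17] X.-T. Yuan and P. Li, "On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond," *NeurIPS*, 2022.

[18] A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi, "Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance," arXiv:2604.16620, 2026.

[19] S. Zhang, A. Choromanska, and Y. LeCun, "Deep learning with elastic averaging SGD," *NeurIPS*, 2015.

[20] C. T. Dinh, N. H. Tran, and T. D. Nguyen, "Personalized federated learning with Moreau envelopes," *NeurIPS*, 2020.

[21] B. Hu and L. Lessard, "Dissipativity theory for Nesterov's accelerated method," *ICML*, 2017.

[22] H. Li and Z. Lin, "Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity," *ICML*, 2022.

[23] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

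[24] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366, 2022.

[25] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[26] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[27] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.
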